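# Approximating the Reliability of a Network of Identical Event-based Systems Is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ identical event-based loops that share a collision channel, with one access attempt per sampling period and thresholds that depend arbitrarily on the delay up to a memory limit $F$. Ramesh, Sandberg and Johansson compute the reliability of such networks from Bianchi's decoupling assumption. We ask how much better any efficient analysis can do. We take memoryless plants, $M\ge F^2$, and attempt probability $1/M$ beyond the memory limit. The throughput then lies between $1/(e(F+1))$ and $1$. For every fixed rational persistence probability and every $\varepsilon\in(0,1)$, we prove that it is PSPACE-complete to distinguish throughput at least $1/100$ from throughput at most $F^{-1+\varepsilon}$. Unless P = PSPACE, the trivial bounds are therefore nearly the best that can be guaranteed in polynomial time. The hard policies work for every $M\ge F^2$, and their decoupled equations have a unique solution. We also give an explicit policy for which the unique solution underestimates the reliability by a factor $\Omega(F/\log^2F)$.

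## I. Introduction

### A. Motivation

When event-based control loops share a channel, a loop's decision to transmit depends on how long it has waited for a success. That wait depends in turn on the decisions of the other loops. Ramesh, Sandberg and Johansson [1] made this circular dependence tractable. They describe an event-triggering policy by its list of event probabilities, and adopt Bianchi's assumption [2] that each attempt meets a busy channel independently, with a fixed probability. The reliability, which is the steady-state probability that a loop delivers a packet in a sampling period, then follows from a fixed-point equation. They support the assumption by simulation and propose the model as a tool for designing the event probabilities.

A design tool must be accurate over the policies that it searches. One would therefore like an error bound for this analysis, or a refinement that has one. Identical loops, a large population, a small persistence probability and a unique fixed point all appear favourable. We show that, even together, they do not suffice for this analysis. Unless P = PSPACE, they do not suffice for any efficient analysis.

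### B. Contribution

We work in a subclass of the networks of [1]. The plants are identical and memoryless, there are no retransmissions, $M\ge F^2$, and a node beyond the memory limit attempts with probability $1/M$. For these networks, decoupling is the only approximation in the Markov model of [1]. The throughput $\Theta$ is $M$ times the reliability, and an elementary argument determines it within a factor $e(F+1)$.

Our main result, Theorem V.3, is that distinguishing $\Theta\ge1/100$ from $\Theta\le F^{-1+\varepsilon}$ is PSPACE-complete in this subclass. Thus it is PSPACE-hard to determine the reliability within a factor $F^{1-\varepsilon}$, and the exponent is optimal. The result holds for every fixed rational persistence probability, however small.

Our second result needs no complexity assumption. For an explicit policy, the decoupled equations have a unique solution and predict throughput $O(F^{-1}\log^2F)$, while the true throughput is at least $1/100$ for every $M\ge F^2$.

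The hard networks have two long-lived modes. In one, packets arrive in dense bursts. In the other, they arrive in sparse patterns whose timing carries out a computation. We arrange that the sparse mode dominates the steady state exactly when the computation can continue forever. The main work is to show that no other behaviour, from any initial state, competes with these two modes.

### C. Related Work

Bordenave, McDonald and Proutière [3] justified decoupling for a class of backoff protocols with attempt probabilities of order $1/M$. Benaïm and Le Boudec [4] observed that a unique fixed point does not guarantee decoupling in steady state. The closest earlier counterexample is due to Cho, Le Boudec and Jiang [5], who exhibit a two-class 802.11 model with a unique fixed point and a limit cycle. More recently, Combes, Mathieu and Bonald [6] showed that decoupling misses the metastability of exponential backoff with fixed parameters. Age-dependent access can also organize itself into a collision-free schedule [7]. These works concern particular approximations or protocols, and leave open whether another efficient analysis could succeed.

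Hardness results are known for the optimal control of queueing networks [8] and for the hard-core model [9], which describes idealized CSMA on an interference graph. There the instance is encoded in the network. Here the policy is given and the nodes are interchangeable on one channel, so the instance must be encoded in a single list of thresholds. We know of no earlier hardness result in this setting.

Three of our tools are borrowed. Codenotti, Gerace and Vigna [10] used sets with distinct sums to embed arbitrary graphs in circulant graphs. The simulation of iterated circuits by Boolean networks is standard; see [11]. Comparing entrance and exit times on separate exponential scales is the method of Freidlin and Wentzell [12], although we prove the estimates we need directly.

### D. Outline

Section II defines the problem. Section III constructs the policy, and Section IV studies the resulting network dynamics. Section V derives the steady state and the lower bound. Section VI completes the explicit example and discusses the scope of the results.

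## II. Problem Formulation

There are $M$ identical loops, or nodes. We call a sampling period a *slot*.

**Plant:** Each plant satisfies $x_{t+1}=u_t+w_t$, with independent standard Gaussian noises. This is the model of [1] with $A=0$ and $B=1$. The prediction error at the scheduler is $w_{t-1}$, whatever the controller does.

**Scheduler:** A node's *birth time* is the slot of its last success. Its *age* at slot $t$ is $t$ minus its birth time. The node generates an event when $w_{t-1}^2$ exceeds a threshold in $[0,\infty]$. There is one threshold for each age $a\le F$, and one for all larger ages. As in [1], the policy is specified by the corresponding event probabilities $p_{\gamma,1},\dots,p_{\gamma,F},p_{\gamma,f}$. Nodes of age at most $F$ are *active*, and the others are *saturated*.

**Contention Resolution:** An event is transmitted with persistence probability $p_\alpha$, and there are no retransmissions. Given the past, the nodes therefore attempt independently, with probability $\pi_a=p_\alpha p_{\gamma,a}$ at age $a\le F$ and $\pi_f=p_\alpha p_{\gamma,f}$ when saturated. A slot carries a success when exactly one node attempts.

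**Definition II.1 (Balanced Network).** Such a network is *balanced* if $F\ge2$, $M\ge F^2$ and $\pi_f=1/M$.

All networks below are balanced. After the first $F$ slots, the active nodes have distinct ages, and the set of these ages is a Markov chain on the subsets of $\{1,\dots,F\}$. At least two nodes are saturated, so a collision is possible in every slot. Any $F$ consecutive collisions lead to the empty set. Hence the chain converges to a unique stationary distribution.

**Definition II.2 (Reliability and Throughput).** The reliability $p_\delta$ is the limiting probability that a given node succeeds in a slot. The throughput is $\Theta=Mp_\delta$.

**Lemma II.1.** *Every balanced network satisfies $1/(e(F+1))\le\Theta\le1$.*

*Proof:* After $F$ slots without a success, all nodes are saturated, and the next slot succeeds with probability $(1-1/M)^{M-1}\ge1/e$. So any $F+1$ consecutive slots contain a success with probability at least $1/e$. The upper bound is immediate. ∎

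**Definition II.3 (Decoupled Prediction).** Let
$$U(q)=\prod_{a=1}^F(1-\pi_aq),\qquad V(q)=\sum_{a=0}^{F-1}\prod_{b=1}^a(1-\pi_bq).$$
If each attempt succeeds independently with probability $q$, the steady-state equations of [1, Section V] reduce to
$$p_{\rm tx}=\frac1{qV(q)+MU(q)},\qquad q=(1-p_{\rm tx})^{M-1}.\tag{1}$$
The predicted throughput is $\Theta_B=Mq\,p_{\rm tx}$.

### A. Motivating Example

**Example II.1.** Let $N$ be a large integer and fix an integer $r\ge300$. Set $L=N^r$, $F=80L$ and $\rho=\min(p_\alpha,1/2)$. Divide the active nodes into three classes, with the following weights.

| Class | Age $a$ | Weight $\bar g_a$ |
|---|---|---|
| young | $1\le a\le10L$ | $0$ |
| mature | $10L<a\le50L$ | $1$ |
| old | $50L<a\le80L$ | $N^{80-\lceil a/L\rceil}/L$ |

Choose the event probabilities so that $\pi_a=\rho\bar g_a$.

The decoupled model sees a channel that mature nodes keep almost permanently busy. In the true network, the nodes synchronize. A burst of successes occurs while all recent winners are young. The winners then block the channel together, and leave together. We quantify the difference in Section VI.

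## III. An Event-triggering Policy That Encodes a Computation

The hard policies are obtained from Example II.1 by setting a few event probabilities to zero. We first describe the computation, and then its encoding.

### A. Inhibition Graphs

Let $\Gamma$ be a directed graph on $n$ vertices, called *cells*, with loops allowed. A *pattern* is a set of cells, which are said to be on. The *successor* of a pattern $Y$ consists of the cells with no in-neighbour in $Y$. A pattern is *immortal* if it and all its iterated successors are nonempty.

Write $\Gamma^+=\Gamma$, and let $\Gamma^-$ be $\Gamma$ with its edges reversed. We call $\Gamma$ *live* if $\Gamma^+$ or $\Gamma^-$ has an immortal pattern. Both orientations matter because a set of birth times and its reflection have the same differences.

**Lemma III.1.** *Deciding whether $\Gamma$ is live is PSPACE-hard.*

*Proof:* Fix a polynomial-space machine and an input. The machine halts in fewer than $2^m$ steps, with $m$ polynomial, and then stays in its final configuration. Define a map $f$ on triples (counter, configuration, flag) as follows. It increments the counter modulo $2^m$. If the new counter is zero, it loads the initial configuration. Otherwise it advances the configuration, leaving invalid encodings unchanged. It raises the flag exactly when the new configuration is accepting.

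If the input is accepted, every orbit of $f$ raises the flag. If it is rejected, the orbit of $z_0=(0,\text{initial configuration},0)$ never does.

Represent each bit by two wires, exactly one of which is on. On such valid encodings, De Morgan's laws give a layered AND/OR circuit of polynomial size for $f$. Replace each layer by two layers of NOR gates, and identify the output layer with the input layer, called layer 0. This gives a graph whose cells form a ring of layers. Add the following cells.

- For each cell $a$ of layer 0, add a cell $a^*$ with an edge from $a$.
- For each pair of wires $a,b$ representing a bit in layer 0, add *guards* for the sets $\{a,b\}$ and $\{a^*,b^*\}$. Also add a guard for $\{a^*\}$, where $a$ signals a raised flag. A guard receives edges from its set and sends edges to every cell of the final graph.
- Add a cell $\zeta$ that receives an edge from every cell, including itself.

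In $\Gamma^+$, a pattern containing a guard has an empty successor. Along an immortal orbit the guards are therefore off, and every guarded set always contains a cell that is on. The ring then runs undisturbed, layer 0 is always valid, and its flag is never raised. So the input is rejected.

Conversely, suppose that the input is rejected. Load the ring with $z_0$ and the intermediate values computed from it, set each $a^*$ opposite to $a$, and turn the other cells off. Layer 0 then always holds a point of the orbit of $z_0$, and the guards stay off. This pattern is immortal.

In $\Gamma^-$, the cell $\zeta$ sends an edge to every cell and is its own only in-neighbour. Every pattern becomes empty within two steps. Thus $\Gamma$ is live exactly when the input is rejected. ∎

### B. Encoding a Graph in Delays

Fix $p_\alpha$ and $r\ge300$. Given $\Gamma$, put
$$N=\max(n^2,N_0),\qquad K=N^{31},\qquad \nu=nK,\qquad L=N^r,\qquad F=80L,$$
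where $N_0$ is a sufficiently large constant. Asymptotic notation refers to $N\to\infty$. Its constants may depend on $p_\alpha$ and $r$, but never on $M$ or $\Gamma$.

Choose a prime $\ell\in[\nu,2\nu]$ and let
$$S=\Big\{2\sum_{j=1}^4(4\ell)^{j-1}(i^j\bmod\ell):\ 0\le i<\nu\Big\}.$$
These are $\nu$ even integers in $[0,W]$, where $W=(4\ell)^4\le\sqrt L$.

A sum of four elements of $S$ determines the summands up to order. Indeed, the base-$4\ell$ digits of half the sum give the first four power sums of the indices modulo $\ell$, and Newton's identities recover the indices. By padding, the same holds for sums of two or of three elements.

A *frame* is a set $c+\sigma S$, with $c\in\mathbb Z$ and $\sigma\in\{+,-\}$. Write $E=S-S$.

**Lemma III.2.**

*(a) If $x$ lies outside a frame, at most two points $y$ of that frame satisfy $x-y\in E$.*

*(b) Let $x\ne x'$. If more than four integers $u$ satisfy both $x-u\in E$ and $x'-u\in E$, then all such $u$ lie in a union of two frames.*

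*Proof:* (a) Since $E=-E$, we may take the frame to be $S$. Write $x=y+a-b$ with $a,b\in S$. As $x\notin S$, we have $b\notin\{y,a\}$. A second representation gives $y+a+b'=y'+a'+b$. Hence $b'=b$ and $\{y',a'\}=\{y,a\}$.

(b) Write $x-u=a-b$ and $x'-u=a'-b'$, so that $x-x'=(a+b')-(b+a')$. After common summands are cancelled, the two remaining multisets are determined by $x-x'$. If nothing cancels, there are at most four choices of $(a,b)$, and so of $u$. Otherwise $\{a,b'\}=\{e,s\}$ and $\{b,a'\}=\{f,s\}$, where $e,f\in S$ do not depend on $u$. Then $x-u\in(e-S)\cup(S-f)$. ∎

### C. The Policy

Assign $K$ elements of $S$ to each cell of $\Gamma$, and define
$$D=\{0\}\cup\{s-s':\ \Gamma\text{ has no edge from the cell of }s'\text{ to the cell of }s\}.$$
A node is *exempt* when its age lies in $30L+D$. Such ages are even, mature and within $W$ of $30L$. Put $g_a=0$ at these ages and $g_a=\bar g_a$ at all others. The policy is
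$$p_{\gamma,a}=\rho g_a/p_\alpha\quad(1\le a\le F),\qquad p_{\gamma,f}=1/(Mp_\alpha).\tag{2}$$

The nonzero differences of $S$ are distinct, which gives the following rule.

> **(R)** A node born at $c+\sigma s'$ is non-exempt at slot $c+30L+\sigma s$ exactly when $s\ne s'$ and $\Gamma^\sigma$ has an edge from the cell of $s'$ to the cell of $s$.

## IV. The Policy under Multiple Access

Throughout this section, the nodes use policy (2) and $M\ge F^2$.

### A. Properties of a Single Slot

The *load* of a slot is the sum of $g_a$ over the active nodes. Its *nominal load* is the corresponding sum of $\bar g_a$. Their difference is the number of exempt nodes. A slot is *exposed* if its nominal load is at most $5N$.

Because active nodes have distinct ages, the nominal load rises by at most one per slot, and the old nodes contribute at most $2N^{29}$. Any $6\sqrt L$ old nodes together contribute at most $1/N$.

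A success by a saturated node is an *entry*, and a success by an active node is a *move*. A slot without a success is *blank*. A move makes an active node young again, so it can remove a node that was blocking the channel.

**Lemma IV.1.** *Conditional on the past, a slot with load $\Lambda$ has the following properties.*

*(a) A success has probability at most $2e^{-\rho\Lambda/2}$.*

*(b) An entry, a blank, and a move by any specified non-exempt mature node each have probability at least $(\rho/4)2^{-\Lambda}$.*

*(c) A move has probability at most $1/5$. If $\Lambda\le1/N$, an entry has probability at least $1/3$.*

*Proof:* At least $M-F\ge(1-1/F)M$ nodes are saturated. The probabilities that none and that exactly one of them attempts are thus both $e^{-1}+o(1)$. Let $X$ be the number of attempts by active nodes.

For (a), we have $\mathbf P(X\le1)\le2\,\mathbf E[2^{-X}]=2\prod(1-\rho g_a/2)$, where the product is over the active nodes. For (b), use $1-\rho g_a\ge2^{-g_a}$. For (c), use $\mathbf P(X=0)\ge1-\Lambda$ and
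$$\mathbf P(X=1)\le\mathbf P(X\text{ is odd})=\tfrac12\Big(1-\prod(1-2\rho g_a)\Big)\le\tfrac12.\qquad∎$$

To bound the probability of a rare transition from below, we *prescribe* outcomes of the types in (b) in some slots, chosen according to the past. The other slots follow the law of the network. A prescription in a slot of load $\Lambda$ has *cost* $\Lambda+1$.

A run is *regular* if no unprescribed slot of load at least $N$ carries a success. By (a), a run of $O(L)$ slots is regular with probability $1-o(1)$, with or without prescriptions. By (b), a run of total cost at most $C$ has true probability at least $e^{-O(C)}$ times its probability under the prescriptions. Thus, if prescriptions of cost at most $C\ge1$ reach a target with probability $1-o(1)$, the network reaches that target by itself with probability at least $e^{-O(C)}$.

A *block at $t$* is a set of $2N$ nodes born in the slots $t,\dots,t+2N-1$. At most half of them are exempt in any slot, since exempt ages are even. As long as none of them moves, the block therefore supplies load at least $N$ throughout $[t+10L+2N,\ t+50L]$.

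### B. The Burst Mode

The network is *primed* if it has no mature node, every young node has age at most $L$, and the load is at most $N^4$.

**Lemma IV.2.** *Suppose that the network is primed at $t$. With probability $1-e^{-\Omega(N^4)}$, it has at least $1.2L$ successes in $[t,t+9L)$ and is primed again at a slot in $(t+80L,\ t+99L]$.*

*Proof:* No node is mature up to slot $t+9L$. During this time the load does not increase, and it falls by a factor of at least $N$ every $L$ slots. So it is at most $1/N$ in $[t+5L,t+9L)$.

By Lemma IV.1(c) and the Azuma–Hoeffding inequality, with probability $1-e^{-\Omega(L)}$ there are at least $1.2L$ entries in that interval and at most $L$ moves in $[t+15L,t+19L)$. The entrants are young up to slot $t+15L$. Hence at least $L/5$ of them have not moved before slot $t+19L$. Call these the *core*.

During $[t+19L,t+80L]$, as long as no core node moves, their ages lie in $(10L,75L]$. All but $2W+1$ of them have weight at least $N^5/L$, so the load exceeds $N^4$.

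Let $t'$ be the first slot from $t+19L$ onwards with load at most $N^4$. By Lemma IV.1(a), with probability $1-e^{-\Omega(N^4)}$ there is no success in $[t+19L,\min(t',t+99L))$. In that case $t'>t+80L$. Also $t'\le t+99L$, because nodes born before $t+19L$ are saturated by then. All active nodes are old at $t'$, so the network is primed. ∎

**Lemma IV.3.** *From an exposed slot, the network becomes primed within $92L$ slots with probability at least $e^{-O(N^2)}$.*

*Proof:* Let $t$ be exposed. Prescribe $2N$ entries to form a block at $t$. The loads in these slots are at most $7N$. Prescribe a blank in every slot of $(t+10L,\ t+10L+2N)$ whose load is below $N$. In a regular run the block then matures intact, and there is no success in $(t+10L,\ t+50L]$.

Let $t'$ be the first slot after $t+50L$ with load below $N$. No success intervenes, so $t'\le t+90L+1$. At $t'$ all ages exceed $40L$. Thus no node is young or exempt, and fewer than $N$ nodes are mature.

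Now prescribe a move by a mature node in each slot until none remains. This takes fewer than $N$ slots, during which the load does not increase. The network is then primed, and the total cost is $O(N^2)$. ∎

### C. The Computing Mode

The network *holds a generation* of orientation $\sigma$ at slot $c+25L$ if all young and mature nodes were born in $c+\sigma S$, and at most $5\sqrt L$ nodes are old. We call the nodes born in $c+\sigma S$ *parents*. A parent born at $c+\sigma s$ belongs to the cell of $s$.

The *pattern* of the generation is the set of cells that contain a parent. The generation is *$h$-clean* if its pattern is nonempty and each cell of the pattern contains at least $h+2$ parents.

Two facts follow from the definition. A parent that does not move is mature throughout $[c+25L,c+49L]$. Also, every node that is old during $[c+25L,c+55L]$ is a parent or was old at the start. The old nodes therefore contribute load at most $1/N$ in this interval.

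**Lemma IV.4.** *Suppose that at slot $c+25L$ the network holds an $h$-clean generation with orientation $\sigma$ and pattern $Y$, where $N\le h\le K/4$. Let $Y'$ be the successor of $Y$ in $\Gamma^\sigma$. With probability $1-e^{-\Omega(h)}$, the following holds.*

*(a) If $Y'$ is empty, slot $c+55L$ is exposed.*

*(b) Otherwise, at slot $c+55L$ the network holds a $K/4$-clean generation with orientation $\sigma$ and pattern $Y'$, and there are at most $\nu$ successes in between.*

*Proof:* By Lemma IV.1(a), we may assume that no slot of load at least $h$ in this interval carries a success. Put $\Phi=c+30L+\sigma S$. The slots up to $c+49L$ are of three kinds.

- At a slot outside $\Phi$, at most two parents are exempt, by Lemma III.2(a). The load is at least $h$.
- At a slot of $\Phi$ whose cell is outside $Y'$, rule (R) gives load at least $h+1$.
- At a slot of $\Phi$ whose cell is in $Y'$, every parent is exempt. Nodes born since $c+25L$ are still young, so the load is at most $1/N$.

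Inductively, no parent moves, and successes occur only in slots of the third kind. Each cell of $Y'$ has $K$ such slots. By Lemma IV.1(c), each such cell receives at least $K/4+2$ entries, except with probability $e^{-\Omega(K)}$. Here Azuma–Hoeffding is applied up to the first success at load at least $h$.

At slot $c+55L$ the parents are old, and the formerly old nodes that have not moved are saturated. If $Y'$ is empty, no node is mature at that slot, which proves (a). Otherwise the nodes born in $\Phi$ are mature and non-exempt throughout $[c+41L,c+55L]$. They supply load at least $h$ and prevent further successes. This proves (b). ∎

### D. Transitions between the Modes

We first show that a network which avoids exposed slots must arrange itself into a generation.

**Lemma IV.5.** *In a regular run on $[t,t+180L]$ without prescriptions, from any initial state, either some slot is exposed or the network holds a generation at some slot.*

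*Proof:* Suppose that no slot is exposed. For a success at slot $v$, let $A(v)$ be the set of nodes exempt at $v$. The load is below $N$ and the nominal load exceeds $5N$. So $|A(v)|>4N$, and fewer than $N$ mature nodes lie outside $A(v)$.

Let $v<v'\le v+19L$ be successes. The nodes of $A(v')$ were born within $W$ of $v'-30L$, so they were already mature at $v$. Consequently,
$$|A(v)\cap A(v')|>3N.\tag{3}$$
A node in this intersection shows that $v'-v\le2W$. The successes of the run therefore form clusters of diameter at most $2W$, separated by gaps longer than $19L$.

There is a success $v''$ in $[t+100L,t+180L)$, since otherwise slot $t+180L$ would have nominal load zero. The birth times of $A(v'')$ belong to one cluster $C$. Let $v'$ be its last success, and let $v$ be another of its successes.

Apply Lemma III.2(b) to $v-30L$ and $v'-30L$. By (3), more than $3N/2\ge N+2$ nodes of $A(v')$ were born in a single frame, which we write as $c-30L+\sigma S$. These nodes are mature at every success of $C$. By Lemma III.2(a), a success of $C$ outside $c+\sigma S$ would have load at least $N$. Hence $C\subseteq c+\sigma S$.

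The birth times of $A(v')$ are successes of the run within $2W$ of $c-30L$, and $v''$ is within $2W$ of $c+30L$. No further cluster fits between $C$ and either of these clusters, since two gaps would take more than $38L$ slots. Thus the only successes in $[c-25L,c+25L)$ are those of $C$.

Finally, the interval $[c-55L,c-25L)$ lies within the run and meets at most two clusters. So at most $4W+2\le5\sqrt L$ nodes are old at slot $c+25L$. The network holds a generation at that slot. ∎

The generation just found need not be clean. The next lemma removes this difficulty.

**Lemma IV.6.** *From any state, with probability at least $e^{-O(N^3)}$, within $O(2^nL)$ slots the network is primed or holds a $K/4$-clean generation whose pattern is immortal in its orientation.*

*Proof:* Whenever we reach an exposed slot, Lemma IV.3 finishes the proof. By Lemma IV.5, we may therefore start from a generation of orientation $\sigma$, held at a slot $c+25L$.

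Call a cell *large* if it contains at least $N+1$ parents. Let $Y'$ be the set of cells with no large in-neighbour in $\Gamma^\sigma$, and put $\Phi=c+30L+\sigma S$. For each cell of $Y'$, prescribe entries in $N+2$ of its slots in $\Phi$. By (R), these slots have load at most $nN+1$. The total cost is $O(n^2N^2)=O(N^3)$.

Consider a regular run up to slot $c+55L$ with no exposed slot. Up to $c+31L$ the only mature nodes are parents, so more than $5N-1$ parents remain at each such slot. By Lemma III.2(a), there is no success outside $\Phi$ up to $c+31L$. The remaining parents then prevent all successes up to $c+49L$.

If a parent in a large cell is non-exempt at a slot of $\Phi$, then by (R) all but at most one of the parents in that cell are non-exempt. The load is then at least $N$. Hence parents in large cells never move, and cells outside $Y'$ receive no success.

The last paragraph of the proof of Lemma IV.4 now applies, with $N+2$ or more new nodes in each cell of $Y'$. It shows that $Y'$ is nonempty, since slot $c+55L$ is not exposed, and that the network holds an $N$-clean generation at that slot.

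Apply Lemma IV.4 once with $h=N$, and from then on with $h=K/4$. If the pattern is immortal, the first application suffices. Otherwise the pattern becomes empty within $2^n$ steps, and an exposed slot follows. All these applications succeed with probability $1-o(1)$. ∎

It remains to show that the burst mode can start any chosen computation.

**Lemma IV.7.** *Fix a nonempty pattern $Y$ and an orientation $\sigma$. If the network is primed at $t$, then with probability at least $e^{-O(N^{30})}$ it holds an $N$-clean generation with this pattern and orientation at slot $t+125L$.*

*Proof:* With probability $1-o(1)$, the core of Lemma IV.2 forms. We prescribe only entries and consider a regular run. The core then prevents unprescribed successes in $[t+19L,t+80L]$.

At slot $t+69L$ all active nodes are old, so the load is at most $2N^{29}$. Prescribe a block at $t+69L$, at cost $O(N^{30})$. It matures while the core still blocks the channel, and then prevents unprescribed successes up to $t+119L$.

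Put $c=t+100L$. For each cell of $Y$, prescribe entries in $N+2$ of its slots in $c+\sigma S$. All nodes born before the block are saturated by then, so these slots have load at most $2N$. The additional cost is $O(nN^2)$.

The new nodes are mature and non-exempt throughout $[t+111L,t+125L]$, and prevent further successes. At slot $c+25L=t+125L$, the only other active nodes are the $2N$ nodes of the block, which are old. ∎

## V. Steady State Performance and Its Complexity

### A. The True Throughput

**Theorem V.1.** *For policy (2) and every $M\ge F^2$, we have $\Theta\ge1/100$ if $\Gamma$ is not live, and $\Theta\le N^{32}/F$ if $\Gamma$ is live.*

*Proof:* Start the chain in its stationary distribution, so that the expected number of successes in $T$ slots is $T\Theta$.

Suppose that $\Gamma$ is not live. Repeated application of Lemma IV.6 shows that the expected time until the network is primed is at most $e^{O(N^3)}$. Take $T=\lceil\exp(N^{3.5})\rceil$. With probability $1-o(1)$, the network is primed by slot $T/100$. The probability that one of the next $T$ cycles of Lemma IV.2 fails is at most $Te^{-\Omega(N^4)}=o(1)$. Each cycle lasts at most $99L$ slots and has at least $1.2L$ successes. Hence
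$$\Theta\ge0.99\cdot\frac{1.2}{99}-o(1)>\frac1{100}.$$

Suppose that $\Gamma$ is live. Apply Lemma IV.6. If it leads to a primed state, apply Lemma IV.7 with an immortal pattern, followed by Lemma IV.4. From any state, this reaches a $K/4$-clean generation with an immortal pattern within $O(2^nL)$ slots, with probability at least $e^{-O(N^{30})}$. The expected time to reach such a generation is therefore at most $e^{O(N^{30})}$.

From then on, Lemma IV.4 gives at most $\nu$ successes in each period of $30L$ slots, with failure probability $e^{-\Omega(N^{31})}$ per period. For $T=\lceil\exp(N^{30.5})\rceil$, it follows that
$$T\Theta\le e^{O(N^{30})}+\nu\Big(\frac T{30L}+1\Big)+T^2e^{-\Omega(N^{31})}.$$
Since $\nu\le N^{31.5}$ and $F=80L$, this gives $\Theta\le N^{32}/F$. ∎

### B. The Decoupled Prediction

The decoupled model predicts a small throughput in both cases.

**Lemma V.2.** *Fix $\beta>0$. If a balanced network has $\sum_a\pi_a\ge\beta F$ and $F$ is sufficiently large, then (1) has a unique solution, and $\Theta_B=O(F^{-1}\log^2F)$ uniformly in $M$.*

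*Proof:* Put $s=\sum_a\pi_a$ and $\varphi(q)=q-(1-p_{\rm tx}(q))^{M-1}$. Since $\varphi(0)<0<\varphi(1)$, a solution exists.

Every solution satisfies $MU>F$. Otherwise $V\le F$ would give $p_{\rm tx}\ge1/(2F)$, and so $q\le e^{-(M-1)/(2F)}\le1/(2F)$. Then $U\ge1-Fq\ge1/2$ and $MU\ge F^2/2>F$, a contradiction.

Since $V'\le0$ and $U'\le-sU$, at every solution we have
$$(qV+MU)'\le F-sMU<0.$$
Thus $\varphi'>0$ at every zero of $\varphi$, and the zero is unique.

At the solution, $1/(2MU)\le p_{\rm tx}\le1/(MU)$. Hence $q\le e^{-1/(4U)}$, which gives
$$e^{sq}\le1/U\le4\ln(1/q),\qquad\Theta_B\le q/U\le4q\ln(1/q).$$
By the first chain of inequalities, either $q<1/F$ or $q\le\ln(4\ln F)/(\beta F)$. The second gives the claim in both cases. ∎

### C. The Lower Bound

A balanced network is given by $M$ in unary and by the list of its rational event probabilities in binary.

**Theorem V.3.** *Fix a rational $p_\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Given a balanced network that satisfies exactly one of*
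$$\Theta\ge1/100\qquad\text{and}\qquad\Theta\le F^{-1+\varepsilon},$$
*it is PSPACE-complete to decide which. The reduction produces probabilities $p_{\gamma,1},\dots,p_{\gamma,F}$ such that, for every $M\ge F^2$, the same alternative holds and (1) has a unique solution.*

*Proof:* Take $r\ge\max(300,32/\varepsilon)$, so that $N^{32}\le F^\varepsilon$. Take $N_0$ large enough that $F^{-1+\varepsilon}<1/100$. Policy (2), with $M=F^2$, is computable from $\Gamma$ in polynomial time. Hardness follows from Lemma III.1 and Theorem V.1. The latter holds for every $M\ge F^2$. So does Lemma V.2, because $\sum_a\pi_a\ge\rho(40L-2W-1)\ge\rho F/3$.

For membership in PSPACE, note that the chain has $2^F$ states, and that each transition probability is a rational number computable in polynomial time. The stationary distribution solves a nonsingular linear system. Integer determinants can be computed in space polylogarithmic in the length of the matrix description [13], [14]. Cramer's rule therefore allows $\Theta$ to be compared with $1/100$ in polynomial space. ∎

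**Corollary V.4.** *Fix $p_\alpha$ and $\varepsilon$ as above. Unless P = PSPACE, no polynomial-time algorithm does either of the following for all balanced networks.*

*(a) It returns bounds $0<b_1\le p_\delta\le b_2$ with $b_2/b_1\le F^{1-\varepsilon}$.*

*(b) It estimates $\Theta$ with additive error at most $1/300$.*

*The same holds for bounded-error randomized algorithms, unless BPP = PSPACE. The ratio $e(F+1)$ is achievable in (a).*

*Proof:* Apply Theorem V.3 with $\varepsilon/2$ and a sufficiently large $N_0$. The two alternatives differ by a factor greater than $F^{1-\varepsilon}$ and by an amount greater than $2/300$. Either algorithm would distinguish them. The last statement follows from Lemma II.1. ∎

## VI. Example and Discussion

**Example VI.1 (An Unconditional Gap).** The policy of Example II.1 is policy (2) with no exempt ages. The proofs of Lemmas IV.1–IV.3 apply unchanged. The load now equals the nominal load, so every success in a regular run without prescriptions occurs in an exposed slot. An exposed slot also follows any $F$ blanks.

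From any state, an exposed slot therefore occurs within $F+1$ slots with probability $1-o(1)$. By Lemma IV.3, the expected time until the network is primed is at most $e^{O(N^2)}$. The first case in the proof of Theorem V.1, together with Lemma V.2, now gives
$$\Theta\ge1/100,\qquad\Theta_B=O(F^{-1}\log^2F)\qquad\text{for every }M\ge F^2.$$
The unique decoupled solution thus underestimates the reliability by a factor $\Omega(F/\log^2F)$, and this error persists as $M\to\infty$.

### A. Discussion

Any analysis that covers all the networks of [1] covers the balanced ones. The lower bound therefore applies to every such analysis that runs in polynomial time, including corrections to the fixed point, larger Markov models and Monte-Carlo simulation.

The results concern the worst case, and their constants have not been optimized. Our policies have a long memory and thresholds that are not monotone in the delay, and our plants are memoryless. We prove nothing about integrators with a constant threshold, for which [1] reports close agreement with simulation. Nor do we treat the scaling of [3], [5], in which all attempt probabilities are of order $1/M$.

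## VII. Conclusions

For identical memoryless loops in a balanced network, the event probabilities determine the reliability, but it is PSPACE-hard to recover it from them within a factor $F^{1-\varepsilon}$. A factor $e(F+1)$ is trivial. Unless P = PSPACE, an efficient analysis with a substantially better guarantee needs restrictions that exclude these networks. A large population, a small fixed persistence probability and a unique fixed point are not enough. We leave open whether the hardness persists for thresholds that are monotone in the delay.
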